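# Treewidth Determines, up to a Logarithmic Factor, How Many Sensors Protect a Positive Network with Unknown Weights against a Zero-Dynamics Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** One sensor is known to protect an irreducible stable positive system against single-node attacks on its real unstable zeros, whatever the weights are. We study the same problem when complex zeros may also be attacked, with no sign constraint on the state deviation. Let $\sigma(G)$ be the least number of linear sensors that protect every stable positive system on a connected undirected $n$-node graph $G$ against one attacker at an unknown node. We prove that $\sigma(G)$ exceeds a quarter of the treewidth of $G$ and is at most its treedepth. This determines $\sigma(G)$ within a factor $O(\log n)$ for every such graph, and both bounds are attained up to constants. For sensors that read single nodes, the lower bound already holds for symmetric consensus networks, and one sensor suffices exactly when $G$ has no cycle of length five or more. Against $m$ attackers, $m$ times the treedepth suffices, which is of optimal order in the worst case.

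## 1. Introduction

Large networked control systems are monitored through few measurements. A zero-dynamics attack exploits this by exciting an unstable zero between the compromised actuators and the sensors. The state then diverges while the measurements look normal [2, 3]. A defender seldom knows which actuator is compromised, and often knows the topology of the network much better than its weights.

Chen, Wei, Chen, Sandberg, Johansson, and Chen [1] gave a guarantee suited to this situation. In an irreducible stable positive system, or a strongly connected consensus network, one sensor at any node blocks every single-node attack on a *real* unstable zero, for all weights. They also described the oscillating attacks generated by complex zeros, but excluded them from the defense problem by requiring the state to remain in a cone. That requirement is absent when the state is a deviation from an operating point or a signed consensus variable. How many sensors does a weight-independent guarantee then take?

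Structural results give connectivity conditions valid for almost all weights [4, 5], while optimization-based placement uses the weights [6]. For one input and one output, the zeros have been related to the paths of the network [7, 8]. In particular, Abad Torres and Roy [8] showed that a short weak path in parallel with a long strong one can create unstable zeros. Guarantees for all weights are usually studied through zero forcing [9], and the zero forcing number and its positive semidefinite variant are at least the treewidth [10]. The obstructions in that theory allow entries of arbitrary sign and impose no stability, so they do not give attacks on stable positive networks. We know of no earlier general lower bound for such networks.

In this paper we prove that, for every connected undirected graph $G$ with $n$ nodes,
$$\tfrac14\operatorname{tw}(G)<\sigma(G)\le \operatorname{td}(G)\le(\operatorname{tw}(G)+1)(1+\log_2 n).$$
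Here $\sigma(G)$ is the number of linear sensors needed to protect all stable positive systems on $G$ against one attacker, and $\operatorname{tw}$ and $\operatorname{td}$ denote treewidth and treedepth. The lower bound allows each sensor to read an arbitrary linear combination of all states. The upper bound uses only sums of states. Thus the single sensor of [1] becomes $\Theta(\sqrt n)$ sensors on a square grid and $\Theta(n)$ on an expander. Like the guarantee in [1], these are worst-case statements over the weights.

The lower bound runs the two-path interference of [8] at all sensors simultaneously, from a single source. To find room for it in an arbitrary graph, we adapt a separator-advancing argument from graph minor theory [13, 14] and the matroid associated with a tangle [12]. The upper bound uses the centered colorings of [15].

Section 2 collects the background. Section 3 constructs undetectable attacks from a path structure, and Section 4 proves the main theorem. Section 5 treats node sensors in multi-agent systems, and Section 6 treats multiple attacks. Section 7 gives examples, and Section 8 concludes.

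## 2. Mathematical Preliminaries

### 2.1. Graphs

Throughout, $G=(V,E)$ is a connected simple graph with $n$ nodes. A node set is *connected* if it is nonempty and induces a connected subgraph. We write $N(H)$ for the set of nodes outside $H$ with a neighbor in $H$. Two sets *touch* if they intersect or are joined by an edge.

**Definition 2.1.** A tree decomposition of $G$ is a tree of node sets, called bags, such that every edge lies in a bag and the bags containing any given node form a nonempty subtree. The treewidth $\operatorname{tw}(G)$ is the least possible size of the largest bag, minus one.

There is always a *smooth* decomposition, in which all bags have $\operatorname{tw}(G)+1$ nodes and adjacent bags share exactly $\operatorname{tw}(G)$ nodes [17].

**Lemma 2.2** (Seymour and Thomas [11]). *There is a family of pairwise touching connected sets, called a bramble, such that every set of at most $\operatorname{tw}(G)$ nodes is disjoint from some member.*

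**Definition 2.3.** An elimination forest of $G$ is a rooted forest on $V$ in which the ends of every edge of $G$ are ancestor and descendant. The treedepth $\operatorname{td}(G)$ is the least number of levels of such a forest.

In an elimination forest, every connected set has a *unique* node of least depth [15]. Indeed, if $v$ has least depth in the set, any edge leaving the subtree of $v$ leads to a smaller depth, so the set lies in that subtree. It is known [16] that
$$\operatorname{td}(G)\le(\operatorname{tw}(G)+1)(1+\log_2 n).\tag{2.1}$$

### 2.2. Matrices

Let $\mathcal A(G)$ be the set of real Hurwitz matrices $A$ whose off-diagonal entries satisfy $A_{uv}>0$ for $uv\in E$ and $A_{uv}=0$ otherwise. These are the stable positive systems on $G$. Symmetry is not required. Every $A\in\mathcal A(G)$ has Hurwitz principal submatrices, and $A\xi<0$ for some vector $\xi>0$ [19].

Given symmetric edge weights $w_{uv}$, the Laplacian is defined by $(Lx)_v=\sum_u w_{uv}(x_v-x_u)$. For a matrix $C$ with columns indexed by $V$, let $C_U$ consist of the columns in $U$, and put $\operatorname{rk}(U)=\operatorname{rank}C_U$.

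We also use Menger's theorem and the following two classical results.

**Lemma 2.4** (Edmonds [18]). *For two matroids on a finite set $W$ with rank functions $\rho_1,\rho_2$, the largest common independent set has size $\min_{U\subseteq W}\big(\rho_1(U)+\rho_2(W\setminus U)\big)$.*

**Lemma 2.5** (Poincaré–Miranda [21]). *A continuous map from a box in $\mathbb R^k$ to $\mathbb R^k$ has a zero if, for each $j$, its $j$th component is positive on one of the two faces normal to the $j$th axis and negative on the other.*

## 3. Undetectable Attacks

Consider a network attacked at a set $S$ of nodes,
$$\dot x=Ax+\sum_{a\in S}e_a d_a(t),\qquad y=Cx,\tag{3.1}$$
where $e_a$ is a coordinate vector and $x$ is the deviation from an attack-free trajectory.

**Definition 3.1.** A nonzero $x\in\mathbb C^V$ is an *attack vector at $s_0$* if $(s_0I-A)x$ vanishes outside $S$. If also $Cx=0$, then $x$ is *undetectable* and $s_0$ is a zero of (3.1).

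An undetectable attack vector gives the trajectory $\operatorname{Re}(xe^{s_0t})$, whose output is identically zero. For $\operatorname{Re}s_0>0$ it is unbounded, however small $x$ is. Conversely, if there is no zero with $\operatorname{Re}s_0\ge0$, every trajectory with zero output tends to zero, whatever the attack signal [20].

**Lemma 3.2.** *Let $A\in\mathcal A(G)$ and let $x$ be an attack vector at $s_0$, with $\operatorname{Re}s_0\ge0$. Then every connected component of the support of $x$ contains an attacked node.*

*Proof.* A component $U$ without an attacked node would satisfy $(s_0I-A_{UU})x_U=0$. This is impossible because $A_{UU}$ is Hurwitz. ∎

The next structure allows one attacker to cancel its own signal at many places.

**Definition 3.3.** An *$r$-fork system* for a node set $X$ consists of a connected set $H$ disjoint from $X$, called the core, and the following paths for each $v\in X$:

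- a *stem* from $v$ to a node $q_v$, possibly with $q_v=v$;
- two *arms* from $q_v$ to $H$, one of which, the long arm, has at least $r$ inner nodes.

These paths meet $H$ only in the last nodes of the arms. Outside $H$ they are pairwise disjoint, except that the three paths belonging to $v$ share $q_v$.

**Lemma 3.4.** *Let $C\in\mathbb C^{l\times n}$ and $B\subseteq R\subseteq V$, with $C_{R\setminus B}=C_B\Lambda$ for some matrix $\Lambda$. Suppose that $X=N(R)\cup B$ has an $r$-fork system inside $R\cup N(R)$, and let $a$ be a node of its core. Let $z\ne0$ satisfy $\pi/r<\arg z<\pi/2$.*

*Then there are symmetric positive weights on all edges of $G$, a positive diagonal matrix $D$, and a vector $x$ with*
$$x_a=1,\qquad (zI+L)x\in\mathbb Ce_a,\qquad CDx=0 .$$
*If $C_{R\setminus B}=0$, one can take $D=I$.*

*Proof.* Put $\alpha=\arg z$. Let $u_v$ and $u_v'$ be the neighbors of $q_v$ on its long arm and on its other arm. Let $T$ be a spanning tree of the core, rooted at $a$, together with all arms with their nodes $q_v$ removed. Then $T$ is a tree contained in $R\setminus B$.

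*Step 1: phases on the tree.* For each $v\in X$, give weight $\tau_v$ to the last $r$ edges on the path in $T$ from $a$ to $u_v$. Give all other edges of $T$ weight $M$. Let $\xi$ solve $(zI+L_T)\xi=0$ away from $a$, with $\xi_a=1$. If $u$ is joined to its parent $p$ by an edge of weight $w_u$, elimination from the leaves gives
$$\xi_u=\frac{w_u}{w_u+Y_u}\,\xi_p,\qquad Y_u=z+\sum_{c\text{ child of }u}\frac{w_cY_c}{w_c+Y_c}.$$
By induction, $0<\arg Y_u\le\alpha$, each term of the sum has modulus at most $\min(w_c,|Y_c|)$, and $|Y_u|\le n|z|$. Thus $\xi$ has no zero entry, and $\xi_u$ lags $\xi_p$ by the angle
$$\arg(w_u+Y_u)\in\big(0,\;n|z|/w_u\big].$$
Let $\Theta_v$ be the sum of the lags from $a$ to $u_v$, minus the sum of the lags from $a$ to $u_v'$. It depends continuously on the weights.

Choose $\eta\in(0,\pi)$ with $r(\alpha-\eta)-\eta>\pi$, and fix $M\ge n^2|z|/\eta$. On any path, the edges of weight $M$ contribute a total lag of at most $\eta$. At each of the last $r$ nodes on the way to $u_v$ we have $|Y_u-z|\le\tau_v$, so its lag tends to $\alpha$ as $\tau_v\to0$. Hence there is $\tau_0\in(0,M)$ such that, whatever the other parameters are,
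$$\Theta_v<\pi\ \text{ if }\tau_v=M,\qquad \Theta_v>\pi\ \text{ if }\tau_v=\tau_0 .\tag{3.2}$$

Introduce gains $g_v$, and let $Q$ be the box $\tau_v\in[\tau_0,M]$, $g_v\in[1/P,P]$, $v\in X$. Define
$$\Phi_v=\ln\big(g_v|\xi_{u_v}/\xi_{u_v'}|\big)+\mathrm i(\pi-\Theta_v),\qquad\text{so that}\qquad e^{\Phi_v}=-g_v\xi_{u_v}/\xi_{u_v'} .$$
Fix $P$ so large that $\operatorname{Re}\Phi_v$ is negative on the face $g_v=1/P$ and positive on the face $g_v=P$. By (3.2), $\operatorname{Im}\Phi_v$ has opposite signs on the two $\tau_v$-faces.

*Step 2: weights on the whole graph.* Keep the weights on $T$. Give the stem edges weight $1$, the edge $q_vu_v$ weight $\varepsilon g_v$, the edge $q_vu_v'$ weight $\varepsilon$, and all remaining edges weight $\varepsilon^2$. Define $x$ by
$$x_a=1,\qquad x=0\ \text{ outside }R,\qquad (zI+L)x=0\ \text{ on }R\setminus\{a\}.$$
Since $\operatorname{Re}z>0$, this system is strictly diagonally dominant, also at $\varepsilon=0$. So $x$ depends smoothly on all parameters. At $\varepsilon=0$ it equals $\xi$ on $T$ and vanishes elsewhere.

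Let $D$ have diagonal entries $1$ on $B$ and $\varepsilon^2$ elsewhere, and put
$$F_v=\sum_u w_{uv}x_u\quad(v\in N(R)),\qquad F_v=x_v+\varepsilon^2(\Lambda x_{R\setminus B})_v\quad(v\in B).$$
Then $((zI+L)x)_v=-F_v$ on $N(R)$, the vector $(zI+L)x$ vanishes outside $R\cup N(R)$, and $CDx=C_BF_B$. It therefore suffices to make all $F_v$ vanish.

We claim that
$$F_v=\varepsilon\gamma_v\big(g_v\xi_{u_v}+\xi_{u_v'}+\delta_v\big),\tag{3.3}$$
where $\gamma_v\ne0$ is a constant and $\delta_v$ is continuous and $O(\varepsilon)$, uniformly on $Q$. If $q_v=v\in N(R)$, this holds with $\gamma_v=1$. Otherwise, the values $\bar x$ of $x$ on the part of the stem inside $R$ satisfy
$$K\bar x=\varepsilon\big(g_v\xi_{u_v}+\xi_{u_v'}\big)e_{q_v}+O(\varepsilon^2).$$
Here $K$ is a fixed nonsingular tridiagonal matrix with entries $-1$ next to the diagonal. Up to $O(\varepsilon^2)$, $F_v$ is the entry of $\bar x$ farthest from $q_v$. The corresponding corner entry of $K^{-1}$ is $1/\det K\neq0$, which proves (3.3).

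*Step 3: exact cancellation.* For small $\varepsilon$, the functions
$$\Phi_v-\operatorname{Log}\big(1+\delta_v/\xi_{u_v'}\big)$$
satisfy the same sign conditions on the faces of $Q$ as the $\Phi_v$. By Lemma 2.5 they have a common zero. Exponentiating and using (3.3) gives $F_v=0$ for all $v\in X$.

If $C_{R\setminus B}=0$, take $\Lambda=0$. Then $x_B=0$, and hence $Cx=0$. ∎

## 4. Sensor Placement

### 4.1. Protection for All Weights

**Definition 4.1.** A matrix $C\in\mathbb R^{l\times n}$ *protects $G$ against $m$ attacks* if (3.1) has no zero with $\operatorname{Re}s_0\ge0$, for every $A\in\mathcal A(G)$ and every $S$ with $|S|\le m$. The least possible $l$ is denoted by $\sigma_m(G)$, and $\sigma(G)=\sigma_1(G)$.

**Theorem 4.2.** *For every connected graph $G$ with $n$ nodes,*
$$\tfrac14\operatorname{tw}(G)<\sigma(G)\le\operatorname{td}(G)\le(\operatorname{tw}(G)+1)(1+\log_2 n).$$
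*The upper bound is achieved by sensors that each read a sum of states.*

The lower bound is the case $r=3$ of a stronger statement, in which the zero is prescribed.

**Theorem 4.3.** *Let $r\ge3$ be an integer, let $s_0\neq0$ satisfy $\pi/r<\arg s_0<\pi/2$, and let $C\in\mathbb C^{l\times n}$ with $(r+1)l\le\operatorname{tw}(G)$.*

1. *There are $A\in\mathcal A(G)$ and a single attacked node for which $s_0$ is a zero.*
2. *If the rows of $C$ are coordinate vectors, the same holds with $A=-L$, where $L$ is the Laplacian of symmetric positive weights on $G$.*

In particular, no fixed number of sensors extends the guarantee of [1] from the real axis to a sector around it on all graphs.

### 4.2. Regions and Free Sets

The proof requires three lemmas. Fix a bramble as in Lemma 2.2, and call a connected set a *region* if it contains a member of the bramble. Any two regions touch. Consequently,
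$$H,H'\text{ regions},\quad H'\cap N(H)=\emptyset\quad\Longrightarrow\quad H'\subseteq H.\tag{4.1}$$
If $|Z|\le\operatorname{tw}(G)$, exactly one component of $G-Z$ is a region. We denote it by $\beta(Z)$.

A set $X$ is *free* if every region $H$ disjoint from $X$ has $|N(H)|\ge|X|$. A region $H$ is *tight* if every region $H'\subsetneq H$ has $|N(H')|>|N(H)|$.

**Lemma 4.4.** *Let $X$ be free, with $|X|\le\operatorname{tw}(G)$. Then there are a tight region $H\subseteq\beta(X)$ with $|N(H)|=|X|$, and $|X|$ disjoint paths from $X$ to $N(H)$ inside $(X\cup\beta(X))\setminus H$.*

*Proof.* Choose an inclusion-minimal region $H\subseteq\beta(X)$ with $|N(H)|\le|X|$. One exists because $\beta(X)$ qualifies. Freeness gives $|N(H)|=|X|$, and minimality then shows that $H$ is tight.

Suppose the paths do not exist. By Menger's theorem, a set $Z$ with $|Z|<|X|$ separates $X$ from $N(H)$ in the graph induced on $(X\cup\beta(X))\setminus H$. Let $H^+$ be the component of $G-Z$ containing $H$. If $H^+$ met $X$, a shortest path in $G-Z$ from $H$ to $X$, with its first node removed, would be an $N(H)$–$X$ path in that induced graph avoiding $Z$. So $H^+$ is a region disjoint from $X$ with $N(H^+)\subseteq Z$. This contradicts freeness. ∎

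**Lemma 4.5.** *If $X$ is free and $(r+1)|X|\le\operatorname{tw}(G)$, then $X$ has an $r$-fork system inside $X\cup\beta(X)$.*

*Proof.* We maintain a tight region $H$ and a family of disjoint paths, called threads, which avoid $H$ and whose last nodes form $N(H)$. Lemma 4.4 provides the initial family, with one thread $T_v^0$ starting at each $v\in X$.

While there are fewer than $\operatorname{tw}(G)$ threads, we can branch a new thread off any chosen one. Let $q$ be the current last node of the chosen thread, and let $u\in H$ be a neighbor of $q$. Put $X'=N(H)\cup\{u\}$. By (4.1), every region disjoint from $X'$ lies in $H\setminus\{u\}$. Since $H$ is tight, $X'$ is free, and also $\beta(X')\subseteq H\setminus\{u\}$.

Start a new thread at $u$. Extend all threads by the paths that Lemma 4.4 gives for $X'$, and replace $H$ by the new tight region. All added nodes lie in the old $H$, so the threads remain disjoint.

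For each $v\in X$ and $j=1,\dots,r$, branch a thread $T_v^j$ off $T_v^{j-1}$. This produces $(r+1)|X|\le\operatorname{tw}(G)$ threads in total. Take the final $H$ as the core, and let $q_v$ be the node of $T_v^0$ at which $T_v^1$ branched off.

The stem is the part of $T_v^0$ from $v$ to $q_v$. One arm follows the rest of $T_v^0$ and then enters $H$. The long arm passes from $q_v$ to $T_v^1$, follows each of $T_v^1,\dots,T_v^{r-1}$ up to its branching node and crosses to the next thread, and finally follows $T_v^r$ into $H$. It has an inner node on each of these $r$ threads. ∎

The last lemma replaces arbitrary sensors by a free set of nodes.

**Lemma 4.6.** *Let $C\in\mathbb C^{l\times n}$ with $2l\le\operatorname{tw}(G)$. There are a region $R$ and a set $B\subseteq R$, indexing a basis of the columns of $C_R$, such that $N(R)\cup B$ is free and has at most $l$ nodes.*

*Proof.* Let $\rho(U)$ be the minimum of $l$ and of the numbers $|N(H)|$ over all regions $H$ disjoint from $U$. The function $\rho$ is monotone. Also $\rho(U)\le|U|$, as $\beta(U)$ shows when $|U|<l$. We verify that
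$$\rho(U\cup U')+\rho(U\cap U')\le\rho(U)+\rho(U').\tag{4.2}$$
If either term on the right equals $l$, this follows from monotonicity. Otherwise let regions $H,H'$ attain these terms.

The set $H\cup H'$ is a region disjoint from $U\cap U'$. By (4.1), the region $H''=\beta(N(H)\cup N(H'))$ lies in $H\cap H'$, so it is disjoint from $U\cup U'$. Both $N(H\cup H')$ and $N(H'')$ are contained in $N(H)\cup N(H')$, and any node belonging to both lies in $N(H)\cap N(H')$. This proves (4.2). Hence $\rho$ is the rank function of a matroid, and its independent sets are free.

Let $J$ be a largest set independent for both $\rho$ and $\operatorname{rk}$. If $|J|=l$, take $R=V$ and $B=J$.

Otherwise, Lemma 2.4 gives $U$ with $\rho(U)+\operatorname{rk}(V\setminus U)=|J|<l$. Let $R$ be a region disjoint from $U$ with $|N(R)|=\rho(U)$. Then
$$|J|=|J\setminus R|+|J\cap R|\le|N(R)|+\operatorname{rk}(R)\le|J| .$$
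So $B=J\cap R$ indexes a basis of the columns of $C_R$, and $|N(R)\cup B|=|J|$. By (4.1), a region disjoint from $N(R)\cup B$ lies in $R\setminus B$. It therefore avoids $J$ and has at least $|J|$ neighbors. Thus $N(R)\cup B$ is free. ∎

### 4.3. Proofs of the Main Theorems

*Proof of Theorem 4.3.* Take $R$ and $B$ from Lemma 4.6, and put $X=N(R)\cup B$. By (4.1), $\beta(X)\subseteq R$. Lemma 4.5 therefore gives an $r$-fork system for $X$ inside $R\cup N(R)$.

For part 1, choose $\kappa>0$ so small that $z=s_0+\kappa$ still has argument greater than $\pi/r$. Take $a,L,D,x$ from Lemma 3.4 and set
$$A=-D(L+\kappa I)D^{-1}\in\mathcal A(G).$$
Then $(s_0I-A)Dx=D(zI+L)x\in\mathbb Ce_a$ and $CDx=0$.

For part 2, the nonzero columns of $C$ are independent, so $C_{R\setminus B}=0$. Apply Lemma 3.4 with $z=s_0$ and $D=I$. ∎

*Proof of Theorem 4.2.* Theorem 4.3 with $r=3$ gives the first inequality, and the last is (2.1).

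For the middle one, take an elimination forest with $\operatorname{td}(G)$ levels, and let sensor $j$ read the sum of the states on level $j$. By Lemma 3.2, an attack vector of a single attacker with $\operatorname{Re}s_0\ge0$ has connected support. This support has a unique node $v$ of least depth. The sensor on that level reads $x_v\ne0$. ∎

Planar graphs have treedepth $O(\sqrt n)$ by recursive use of the separator theorem [22]. The square grid has treewidth $\sqrt n$, and bounded-degree expanders have treewidth $\Theta(n)$ [23]. This yields the following.

**Corollary 4.7.** *We have $\sigma(G)=O(\sqrt n)$ for connected planar graphs, $\sigma(G)=\Theta(\sqrt n)$ for square grids, and $\sigma(G)=\Theta(n)$ for any family of bounded-degree expanders.*

**Remark 4.8.** The cost comes from not knowing the weights. If $A$ is known, let $c>0$ be its left Perron vector, with eigenvalue $\mu<0$. Then $c^\top(sI-A)^{-1}e_a=c_a/(s-\mu)$, so this one sensor stops every single attacker.

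## 5. Multi-Agent Systems

### 5.1. Single-Integrator Agents

Consider the consensus network $\dot x=-Lx+e_ad$, with sensors that read individual nodes. Let $\nu(G)$ be the least number of such sensors that exclude zeros with $\operatorname{Re}s_0>0$, for all symmetric positive weights and all $a$.

**Theorem 5.1.** *Let $G$ be connected.*

1. *$\nu(G)>\operatorname{tw}(G)/4$.*
2. *$\nu(G)=1$ if and only if $G$ has no cycle of length at least five. In that case the sensor may be placed at any node.*
3. *One can add fewer than $n$ edges to $G$ so that the resulting graph $G^+$ has $\nu(G^+)\le\operatorname{tw}(G)+1$.*

*The placements in parts 2 and 3 also protect $G$ and $G^+$, respectively, against one attack in the sense of Definition 4.1.*

Adding edges cannot decrease treewidth. So the best number of node sensors obtainable by adding links lies between $\operatorname{tw}(G)/4$ and $\operatorname{tw}(G)+1$, with no logarithmic gap.

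*Proof.* Part 1 follows from Theorem 4.3. We prove the sufficiency statements for stable positive systems. The consensus case then follows on replacing $(-L,s_0)$ by $(-L-\kappa I,s_0-\kappa)$ with $0<\kappa<\operatorname{Re}s_0$.

*Part 2.* Suppose $G$ has a cycle of length at least five. Take as stem a shortest path from the sensor to the cycle, ending at $q$. Take as core one cycle neighbor of $q$. The cycle supplies the two arms of a 3-fork system. Lemma 3.4, with $R=V$ and $B$ the sensor node, gives an unstable zero.

Now suppose there is no such cycle, and let $x$ be an undetectable attack vector with $\operatorname{Re}s_0\ge0$. Its support $U$ contains the attacked node $a$. A positive diagonal change of coordinates preserves $U$, so we may assume $A\mathbf 1<0$. For $v\in U\setminus\{a\}$,
$$\sum_{u\ne v}A_{vu}(x_u-x_v)=\big(s_0-(A\mathbf 1)_v\big)x_v .$$
Multiply by $\bar x_v$ and take real parts. Some neighbor $u$ satisfies $\operatorname{Re}(x_u\bar x_v)>|x_v|^2$, and hence $|x_u|>|x_v|$. Choosing $u$ as the parent of $v$ defines a spanning tree of $U$ in which adjacent values form an acute angle.

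The sensor is outside $U$, so there is a node $q\in N(U)$. Its neighbors in $U$ are pairwise at tree distance at most two, since otherwise $G$ has a cycle of length at least five. They therefore all lie within tree distance one of some $p\in U$. It follows that
$$\operatorname{Re}\Big(\bar x_p\sum_{u\in U}A_{qu}x_u\Big)>0 ,$$
which contradicts the equation at $q$.

*Part 3.* Root a smooth tree decomposition and place sensors on the root bag. Compared with its parent, each other bag $b$ introduces one node $v_b$ and drops one node $q_b$. Add the edges $q_bv_b$. There are $n-\operatorname{tw}(G)-1$ of them.

Let $V_b$ be the set of nodes introduced at $b$ or below it. An edge of $G^+$ leaving $V_b$ ends in the parent bag of $b$. Moreover, $q_b$ lies in no bag of the subtree at $b$, so its only neighbor in $V_b$ is $v_b$.

The support $U$ of an undetectable attack vector with $\operatorname{Re}s_0\ge0$ is connected in $G^+$, contains $a$, and avoids the root bag. Choose $v_b\in U$ with $b$ closest to the root. Then $U\subseteq V_b$. The equation at $q_b$ becomes $A_{q_bv_b}x_{v_b}=0$, a contradiction. ∎

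### 5.2. Double-Integrator Agents

Consider the two second-order protocols of [1], with symmetric weights, a common constant $k>0$, and an attack on one acceleration:
$$\ddot\xi=-k\dot\xi-L\xi+e_ad,\qquad\qquad \ddot\xi=-L(\xi+k\dot\xi)+e_ad .$$

**Corollary 5.2.** *For either protocol, measuring both states of at most $\operatorname{tw}(G)/4$ agents leaves a zero with $\operatorname{Re}s_0>0$ for some weights and some $a$. There are $\operatorname{td}(G)$ sums of positions that exclude such zeros for all symmetric positive weights and all $a$.*

*Proof.* The solutions $\xi=xe^{s_0t}$ are given by $(\varphi(s_0)I+L)x\in\mathbb Ce_a$, where $\varphi(s)=s^2+ks$ or $\varphi(s)=s^2/(ks+1)$. Take $\arg s_0=5\pi/12$, with $|s_0|$ small in the first case and large in the second. Then $\pi/3<\arg\varphi(s_0)<\pi/2$, and part 2 of Theorem 4.3 applies at the point $\varphi(s_0)$.

For $\lambda\ge0$, neither $s^2+ks+\lambda$ nor $s^2+\lambda ks+\lambda$ has a root with positive real part. Hence all principal submatrices of $\varphi(s_0)I+L$ are nonsingular when $\operatorname{Re}s_0>0$. The proofs of Lemma 3.2 and of the upper bound in Theorem 4.2 now apply. ∎

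## 6. Further Discussion on Multiple Attacks

The defense extends to the multiple-attack problem raised in [1, Section 6], with unknown attack locations. To test its sharpness, let $G_{p,k}$ consist of $p$ layers of $k$ nodes. Two distinct nodes are adjacent when they lie in the same layer or in consecutive layers.

**Theorem 6.1.** *For every connected graph $G$ and every $m\ge1$, we have $\sigma_m(G)\le m\operatorname{td}(G)$, using sensors with nonnegative coefficients. For $k\ge6$,*
$$\sigma_m(G_{p,k})\ge(k-5)\,\frac{\ln(1+p/m)}{\ln(1+1/m)} .$$

Repeatedly removing the middle layer shows that $\operatorname{td}(G_{p,k})\le k\lceil\log_2(p+1)\rceil$, while $\operatorname{tw}(G_{p,k})\le2k-1$. For $p=2^h-1$ we obtain
$$(k-5)h\le\sigma(G_{p,k})\le kh .$$
Thus the logarithm in Theorem 4.2 cannot be removed, and the treedepth bound is asymptotically exact on this family as $k\to\infty$. For $k\ge10$ and $p\ge m^2$, the bound $m\operatorname{td}(G)$ is attained up to an absolute constant.

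*Proof.* Choose distinct numbers $\lambda_v>0$. On each level of an optimal elimination forest, install the $m$ sensors $\sum_v\lambda_v^jx_v$, $j=0,\dots,m-1$, where the sum runs over that level. By Lemma 3.2, the support of an attack vector with $\operatorname{Re}s_0\ge0$ has at most $m$ components. The first level that it meets therefore contains between one and $m$ of its nodes. By the Vandermonde determinant, the sensors on that level cannot all vanish.

For the lower bound, let $C$ have $l$ rows and protect $G_{p,k}$ against $m$ attacks. Let $U$ be a nonempty union of at most $m$ disjoint intervals of layers.

*Claim: no basis $B$ of the columns of $C_U$ has at most $k-5$ nodes in every layer.*

Suppose $B$ is such a basis. In each layer $h$ of $U$, mark five nodes $v_{h,0},\dots,v_{h,4}$ outside $B$, and set
$$x_{v_{h,j}}=e^{-2\pi\mathrm i(h+j)/5}.$$
Set $x=0$ at all other nodes outside $B$, and choose $x_B$ so that $Cx=0$. Attack the node $v_{h,0}$ in the first layer of each interval. Fix $s_0$ with $2\pi/5<\arg s_0<\pi/2$.

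Assign parents to the unattacked nodes of the support as follows. The parent of $v_{h,j}$ is $v_{h,j-1}$ in the first layer of an interval, and $v_{h-1,j}$ otherwise. The parent of a nonzero node of $B$ is the marked node of its layer that leads it by an angle in $(0,2\pi/5]$. This relation is acyclic, and every parent leads its child by an angle in $(0,\arg s_0)$.

We construct $A$ row by row, using a small $\eta>0$.

- If $v$ has parent $u$, there are unique real numbers $w,\mu$ with $wx_u=(s_0+\mu)x_v$, and both are positive. Set $A_{vu}=w$ and $A_{vv}=-\mu$, give the other neighbors weight $\eta$, and adjust $w,\mu$ by $O(\eta)$ to restore the equation at $v$.
- If $x_v=0$ and $v$ has a neighbor in the support, then $v$ is adjacent to all five marked nodes of some layer. Their values positively span $\mathbb C$. So a combination of all neighbor values, with strictly positive coefficients, vanishes. Use these coefficients multiplied by $\eta$, and put $A_{vv}=-1$.
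- In all remaining rows, give the neighbors weight $\eta$ and put $A_{vv}=-1$.

As $\eta\to0$, the matrix $A$ tends to a permuted triangular matrix with negative diagonal. Hence $A\in\mathcal A(G_{p,k})$ for small $\eta$, and $x$ is an undetectable attack vector. This proves the claim.

Apply Lemma 2.4 to the column matroid on $U$ and the partition matroid allowing $k-5$ nodes per layer. By the claim, some $Y\subseteq U$ satisfies
$$\operatorname{rk}(Y)+\sum_{\text{layers }W\subseteq U}\min\big(k-5,\,|W\setminus Y|\big)<\operatorname{rk}(U).$$
Let $j$ be the number of layers with $|W\setminus Y|\ge k-5$, and let $U'$ be $U$ without these layers. Since each added column raises the rank by at most one,
$$\operatorname{rk}(U')<\operatorname{rk}(U)-j(k-5).$$
In particular, $j\ge1$.

Represent $U$ by exactly $m$ intervals, allowing empty ones, and let $\omega$ be the sum of their lengths plus $m$. Deleting $j$ layers produces $m+j$ intervals and preserves the sum of the quantities "length plus one". Keep the $m$ longest. The new value of $\omega$ is at least
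$$\frac{m}{m+j}\,\omega\ge(1+1/m)^{-j}\omega .$$
Start with all layers, so that $\omega=p+m$, and repeat until $U$ is empty, so that $\omega=m$. The sum $J$ of the numbers $j$ satisfies $(1+1/m)^J\ge1+p/m$. The total loss of rank gives $l\ge(k-5)J$, which proves the bound. ∎

## 7. Examples

**Example 7.1.** Take the consensus network on the ring $a,1,2,3,c$. Give the edge $ca$ weight $1/204$ and the other edges weight $1$. Attack $a$ and measure $c$. For $s_0=1+5\mathrm i$, the vector
$$(x_a,x_1,x_2,x_3,x_c)=(-204,\;-17+30\mathrm i,\;3+5\mathrm i,\;1,\;0)$$
satisfies $(s_0I+L)x\in\mathbb Ce_a$. The deviation grows like $e^t$ while the sensor reads zero, although the network has no real unstable zero by [1]. By Theorem 5.1, no graph with fewer nodes admits such an attack.

**Example 7.2.** The $k\times k$ grid, $k\ge2$, has treewidth $k$. Place sensors on its first row. For an undetectable attack vector, consider a support node in the first row that meets the support. The node just before it in its column has exactly one neighbor in the support, which contradicts the equation at that node. Therefore
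$$k/4<\sigma(G)\le k,\qquad k/4<\nu(G)\le k .$$
The lower bound of Theorem 4.2 is thus sharp within a factor of four.

## 8. Conclusion

For stable positive networks on an undirected graph, the number of linear sensors that stop one zero-dynamics attacker for all weights lies between a quarter of the treewidth and the treedepth. Both ends of this range occur up to constants. For consensus networks with node sensors, the single-sensor guarantee survives complex zeros exactly when there is no cycle of length five or more.

Two questions remain open. The lower bound for general linear sensors uses a diagonal rescaling of the states, and we have not proved it for consensus networks with nonsymmetric weights. For several attackers, our upper bound is optimal in the worst case, but we do not have a matching bound for each individual graph.
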